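# Cooperative Online Learning with Feedback Graphs: Minimax Regret on Every Network under Delays and a Message Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of agents playing an adversarial online learning game with a feedback graph. The adversary decides which agent acts in each round, messages take time to cross links, and the total number of messages is limited. We determine the minimax regret for every connected network and every strongly observable feedback graph, up to logarithmic factors in the regret and the budget, provided the horizon and the budget exceed fixed polynomials in the numbers of agents and actions. The regret is a sum of a feedback term, a delay term and a budget term. The last is determined by the independence numbers of the powers of the network. Our bounds match both for links with unit delay and for instantaneous links. At intermediate speeds they match up to a constant factor in the speed. The lower bounds hold for all protocols.

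## 1 Introduction

In online learning with a feedback graph (Mannor and Shamir, 2011), a learner repeatedly picks one of $K$ actions, pays its loss, and sees the losses of its out-neighbors in a graph $F$. Experts and bandits are the two extreme cases. If $F$ is strongly observable, the optimal regret over a long horizon $T$ is about $\sqrt{\alpha(F)T}$, where $\alpha$ denotes the independence number (Alon et al., 2015).

In the cooperative version, the decisions are spread over the $n$ agents of a network $N$. Cesa-Bianchi, Cesari and Della Vecchia (2024) analyze a protocol in which agents are activated at random and broadcast their feedback to distance $r$ in every round. With one active agent per round on average, its regret is about $\sqrt{(\alpha(N^r\boxtimes F)+r)T}$, where $\boxtimes$ is the strong product. The radius $r$ serves as a proxy for message complexity, and their lower bound concerns this way of communicating. This leaves open the underlying question: what is the least regret that a given network can achieve with a given number of messages?

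In this work we answer that question, with activations chosen by an adversary. More precisely, suppose that a message can cross $s$ links per round and that each crossing costs one unit. Let $R^*_s(C)$ be the minimax regret with budget $C$. Write $D$ for the diameter of $N$, and set
$$\alpha_r=\alpha(N^r),\qquad C_r=(r+1)\sqrt{\alpha_rT}.$$
Our bounds are expressed through
$$
\Psi_s(C)=\sqrt{\Big(\alpha(F)+\frac Ds\Big)T}+\max_{0\le r\le D}\phi_r\sqrt{\alpha_rT},
\qquad
\phi_r=\begin{cases}(1-C/C_r)_+& r<s-1,\\ \min\{1,C_r/C\}& r\ge s-1.\end{cases}\tag{1}
$$

**Theorem 1.** *There is a universal constant $c_0$ such that, for every connected $N$, every strongly observable $F$, every integer $s\ge1$, and all $T\ge(nK)^6$ and $C\ge(nK)^4$,*
$$R^*_s(C/8)\ge \Psi_{4s-3}(C)/c_0,\qquad R^*_{8s-7}\big(C\log^{c_0}T\big)\le\Psi_s(C)\log^{c_0}T .$$

To interpret (1), consider $\alpha_r$ agents that are more than $r$ apart. They lose $\sqrt{\alpha_rT}$ unless they pool their data, and pooling starts to pay at budget $C_r$. If an agent can fetch information from distance $r$ before acting, this loss disappears at that budget. Otherwise information must be delivered in advance to agents who may never use it, and the loss decays only like $1/C$.

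The two speeds in Theorem 1 coincide at $s=1$, the unit-delay timing of the cooperative literature. Since $(r+1)\alpha_r\le2n$, the minimax rate is then
$$\sqrt{(\alpha(F)+D)T}+\min\big\{\sqrt{nT},\,nT/C\big\}.\tag{2}$$
The bounds also match for instantaneous links, meaning $s\ge8(D+2)$. There the rate is
$$\sqrt{\alpha(F)T}+\max_{0\le r\le D}\Big(\sqrt{\alpha(N^r)T}-\frac C{r+1}\Big)_+ .\tag{3}$$

Two consequences stand out. First, the costs of the two graphs add: the strong product disappears once agents may choose what to send. Second, $\widetilde O(n\sqrt T+(nK)^4)$ messages are as good as unlimited communication on every network. Table 1 shows how varied the trade-off is below that level.

| Network | Unit delay | Instantaneous links |
|---|---|---|
| clique or star | $nT/C$ | $0$ |
| $\sqrt n\times\sqrt n$ grid | $n^{1/4}\sqrt T+nT/C$ | $0$ |
| path | $\sqrt{nT}$ | $nT/C$ |
| spider with $k$ equal legs | $\sqrt{nT/k}+nT/C$ | $nT/C$ until $C\approx n\sqrt{T/k}$, then $0$ |

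*Table 1: The term added to $\sqrt{\alpha(F)T}$ when $C$ exceeds $\sqrt{nT}$ by a polylogarithmic factor. For $C\ll\sqrt{nT}$ it is $\sqrt{nT}$ in every case.*

The main technical steps are Lemmas 1 and 2. Our agents share a distribution over actions that they update very rarely. Keeping it frozen costs a quadratic form in the loss accumulated since the last update. They win this amount back by betting, on every dyadic time interval, that the second half will resemble the first. A bet needs only a sign, and Lemma 1 delivers such signs over any network at a cost governed by the numbers $C_r$. Lemma 2 shows that inputs which trigger many messages also produce negative regret. This surplus pays for halving the learning rate, which slows the traffic down.

## 2 Further related work

**Networks with delays.** Cesa-Bianchi et al. (2019), Bar-On and Mansour (2019), and Yi and Vojnović (2023) study cooperative bandits in which all agents play and communicate in every round. Qiu et al. (2026) treat agent-dependent losses under gossip. For experts with adversarial activations, Cesa-Bianchi et al. (2020) show that algorithms which ignore the network can suffer linear regret. Our agents know the network.

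**Message budgets.** The closest model is that of Kanade et al. (2012), who consider experts on a star with instantaneous links. For $0<\epsilon<1/5$ they obtain regret $\widetilde O(\sqrt{n^{5(1+\epsilon)/6}T})$ with $O(T/n^\epsilon)$ messages. They ask for communication polynomially sublinear in $T$, and name network structure and delays as further questions. For experts without delays, an upper bound of the form $nT/C$ can also be obtained by broadcasting the switches of a lazy learner (Geulen et al., 2010; Altschuler and Talwar, 2018). Jia et al. (2024) and Woodruff and Zhou (2026) study a different model, in which a coordinator makes the predictions.

**Techniques.** We borrow several ideas:

- earning negative regret on randomly chosen blocks (Kanade et al., 2012);
- unbiased sampling for distributed sums (Huang et al., 2012);
- balancing reads against writes in a hierarchy (Awerbuch and Peleg, 1995);
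- overweighting local updates (Ma et al., 2015);
- adding a log-barrier to the entropy (Bubeck et al., 2018).

The lower bounds combine losses that are constant on blocks (Weinberger and Ordentlich, 2002) with counting messages across disjoint cuts (Chattopadhyay et al., 2014).

## 3 Notation and setting

An instance consists of the following.

1. A connected undirected **network** $N$ on a set $A$ of $n\ge2$ agents. The number $\alpha_r=\alpha(N^r)$ is the largest size of a set of agents with pairwise distances greater than $r$. In particular $\alpha_0=n$.
2. A directed **feedback graph** $F$ on $K\ge2$ actions. It is strongly observable: every action has a self-loop or has incoming edges from all other actions.
3. A **speed** $s\ge1$ and a **budget** $C$.
4. A sequence of **active agents** $v_t\in A$ and **losses** $\ell_t\in[0,1]^K$ for $t\le T$, fixed in advance by an adversary.

Communication proceeds in *ticks*. In a tick, any agent may send messages to any of its neighbors, and they arrive at the end of that tick. Each message over each link costs one unit.

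> In round $t=1,\dots,T$:
> 1. Agent $v_t$, and no other agent, learns that it is active.
> 2. There are $s-1$ ticks.
> 3. Agent $v_t$ plays $I_t$ and observes $\ell_t(i)$ for every out-neighbor $i$ of $I_t$.
> 4. There is one more tick.

The agents know $N,F,s,C,T$ and the current time, and they share random bits. The *network regret* is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_i\sum_{t=1}^T\ell_t(i).$$
We define $R^*_s(C)$ as the infimum of the worst-case regret over algorithms that send at most $C$ messages in expectation on every input. The lower bounds allow messages of any length. Our algorithm uses $O(\log T)$ bits per message.

Throughout, $T\ge(nK)^6$ and $L=\lceil\log_2T\rceil$. We write $a\lesssim b$ or $a=\widetilde O(b)$ if $a$ is at most $b$ times a universal power of $L$.

## 4 Upper bound

We may assume that $T$ exceeds a universal constant, since the upper bound is trivial otherwise. We may also assume that losses are binary. Indeed, agents can replace each observed loss by an independent Bernoulli variable with the same mean, and we can condition on these variables.

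### 4.1 The algorithm

**A hierarchy on the network.** Let $S_0=A$, and let $S_h$ be a maximal subset of $S_{h-1}$ with pairwise distances at least $2^h$. Each point of $S_{h-1}$ has a *parent* in $S_h$ at distance less than $2^h$, which is the point itself if it lies in $S_h$. Every agent is therefore within $2(2^h-1)$ of its level-$h$ ancestor, and $|S_h|\le\alpha_{2^h-1}$.

The parameters of the algorithm are two levels $0\le G\le H$ and a number $\kappa$. With $\delta=\lceil2^{H+2}/s\rceil$, we require
$$|S_h|\ge2\ \text{ for all }h<H,\qquad 4(2^G-1)\le s-1,\qquad \alpha(F)+\delta|S_H|\le\kappa\le T.\tag{4}$$
Taking empty maxima to be zero, define
$$\Lambda=\max_{h<G}2^h\sqrt{|S_h|},\qquad\Gamma=\max_{G\le h<H}2^h|S_h|,\qquad B=\Lambda\sqrt T+\Gamma\sqrt{T/\kappa}+(nK)^4 .$$
Lemma 3 in Appendix A gives $2^h|S_h|\le8n$ for $h<H$. Hence $\Lambda\le 8n$, $2^H\le8n$ and $H+1\le L$.

A *cluster* $c$ is the set of agents with a given level-$H$ ancestor, called its *root*. Its weight is
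$$\omega_c=\frac1{H+1}\sum_{h=0}^H\frac{|S_h\cap c|}{|S_h|}.$$
These weights satisfy
$$\sum_c\omega_c=1,\qquad|S_h\cap c|\le L\omega_c|S_h|,\qquad\delta/\omega_c\le L\kappa.\tag{5}$$
We also fix
$$\eta_0=\frac1{\sqrt{\kappa T}},\qquad\rho=\frac1{40L},\qquad\tau=\frac{\rho}{1152L^2n\sqrt K},\qquad m=\Big\lfloor\frac{\tau^2T}{500K^2L}\Big\rfloor .$$
Since $T$ is large, $1\le m\le T/n$ and $5K\eta_0\le\tau$.

**Sending a sign.** The following subroutine runs inside a cluster $c$. Each $v\in c$ holds an integer $Z_v$. All agents know a number $\varepsilon>0$ and a variable $U$ that is uniform on $(0,1)$. Write $n_h=|S_h\cap c|$.

> **Signal**
> 1. For $h=0,\dots,H-1$, set $b_h=\max\{1,\lfloor\rho U/(2L\varepsilon\sqrt{n_h})\rfloor\}$. Each node of $S_h\cap c$ rounds its value, randomly and without bias, to an adjacent multiple of $b_h$. If the result is nonzero, it sends the multiplier to its parent. A parent's value is the sum of its children's rounded values.
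> 2. The root, holding $\widetilde Z$, sets $\sigma=\operatorname{sign}(\widetilde Z)$ if $\varepsilon|\widetilde Z|>U$, and $\sigma=0$ otherwise.
> 3. Let $g$ be the largest level $g\le G$ with $2^gU\le\Lambda/\sqrt T$, or $0$ if there is none. If $\sigma\ne0$, it is sent down the hierarchy to all of $S_g\cap c$.

The levels follow a fixed timetable, so silence means zero. A run takes at most $2^{H+2}$ ticks, hence at most $\delta$ rounds. Afterwards an active agent can learn $\sigma$ by a *query* to its level-$g$ ancestor. By (4), the answer arrives before the agent must act.

**A local norm.** Let $\psi(p)=\sum_i(p_i\ln p_i-K^{-1}\ln p_i)$, with Bregman divergence $D_\psi$. For $p$ in the interior of the simplex, put
$$q_i=\frac{Kp_i^2}{1+Kp_i},\qquad\bar q=\sum_iq_i,\qquad M=\operatorname{diag}(q)-\frac{qq^\top}{\bar q},\qquad w_{ij}=\frac{q_iq_j}{2\bar q\,p_ip_j}.$$
We write $\langle x,y\rangle=x^\top My$ and $\|x\|^2=\langle x,x\rangle$, and use a dot for the usual product. Lemma 4 in Appendix B collects the properties of this seminorm.

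**Epochs.** During an epoch all agents hold the same distribution $p$ and learning rate $\eta\le\eta_0$. Each agent $v$ starts with $y_v=0$. Put
$$\gamma_c=72\eta/\omega_c,\qquad\gamma_{c,d}=(2-d/L)\gamma_c .$$
For each $d=1,\dots,L$, cut time from the start of the epoch into intervals $J$ of length $2^d$, with halves $J^-$ and $J^+$. For each $J$, the shared random bits supply independent draws $i,j\sim p$ and $U$.

> **One round of an epoch.** The active agent $v\in c$ picks one of three roles uniformly at random.
>
> *Sample.* Play $I_t\sim p$ and add to $y_v$ the vector $\widehat\ell_t(a)=3\ell_t(a)\mathbb I\{a\text{ is observed}\}/P_a$. Here $P_a$ is the $p$-mass of the in-neighbors of $a$. If now $\eta\|y_v\|\ge\tau$, raise an *alarm*. In the other two roles, $\widehat\ell_t=0$.
>
> *Local bet.* Play from $p-\eta My_v$.
>
> *Network bet.* Pick $d$ uniformly from $\{1,\dots,L\}$. Let $J\ni t$ be the interval of length $2^d$, with pair $(i,j)$.
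> - If $t\in J^-$, play $i$ or $j$ with equal probability. Record an unbiased integer estimate $\zeta_t\in[-2,2]$ of $\ell_t(j)-\ell_t(i)$.
> - If $t\in J^+$, query the sign $\sigma$ of $(c,J)$, unless $v$ has already done so. Play $i$ with probability $(1+\sigma)/2$ and $j$ otherwise.

The local bet is a distribution by Lemma 4(b) and $M\mathbf 1=0$. To construct $\zeta_t$ for $i\neq j$, note that each $a\in\{i,j\}$ is revealed by some $o(a)\in\{i,j\}$, by strong observability. Take $\zeta_t=2\ell_t(j)\mathbb I\{I_t=o(j)\}-2\ell_t(i)\mathbb I\{I_t=o(i)\}$. For $i=j$ take $\zeta_t=0$.

The sign of $(c,J)$ is computed by running Signal during the last $\delta$ rounds of $J^-$, with $\varepsilon=2L\gamma_{c,d}w_{ij}$. The input $Z_v$ is $L$ times the sum of the estimates that $v$ recorded for $J$ before those rounds. If $|J^-|\le\delta$, the inputs and the sign are zero.

An epoch ends at its first alarm, after $m$ rounds, or at time $T$, whichever comes first. With $Y=\sum_vy_v$ at that moment, the next distribution is
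$$p'=\arg\min_x\{\eta\,x\cdot Y+D_\psi(x,p)\},\tag{6}$$
where $x$ ranges over the simplex.

**Pauses.** Consecutive epochs are separated by a pause whose losses are ignored by the updates. Alarms are time-stamped and sent to a fixed leader. An agent raises at most one alarm per epoch and then plays from $p$.

After the first alarm arrives, or after $m$ rounds, the leader waits $n$ rounds and so learns the true end of the epoch. It broadcasts that time along a spanning tree. It then collects the counts of observed unit losses in sample rounds, and of messages, up to that time. Finally it broadcasts the totals and the next starting time. The totals determine $Y$.

A pause lasts $O(n)$ rounds and costs $\widetilde O(n^2+nK)$ messages. This includes unfinished signals and the traffic of agents that have not yet heard of the end, because the runs and queries started in any one round cost $\widetilde O(n)$.

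**Phases.** Let $\mu$ be the number of signal and query messages sent during an epoch. The *charge* of the epoch is
$$\chi=\frac\mu{\theta B}+\frac{\tau^2}6\,\mathbb I\{\text{alarm}\},$$
where $\theta\ge2L$ is a universal power of $L$ fixed in Lemma 2. Phase $k=0,\dots,L-1$ starts from the uniform distribution and runs epochs with $\eta=2^{-k}\eta_0$ until their total charge reaches $4\theta$. If all $L$ phases finish, the agents stop communicating and play arbitrarily.

### 4.2 Analysis

The first lemma contains the dependence of the message cost on the network.

**Lemma 1.** *Run Signal with $0<\varepsilon\le\bar\varepsilon:=288L\eta_0/\omega_c$ and fixed inputs. Let $Z=\sum_vZ_v$ and $|Z|_1=\sum_v|Z_v|$.*

*(a) $|\mathbb E\sigma-\varepsilon Z|\le3\rho\varepsilon|Z|+\varepsilon^2Z^2+2/T$.*

*(b) The expected cost of the run is $\lesssim B\min\{|Z|_1/T+\omega_c\varepsilon^2Z^2,\ n|Z|_1/T\}$.*

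*(c) The expected cost of a query is $\lesssim B/T$.*

*Proof.* Given $U$, the error $\widetilde Z-Z$ is a sum of martingale differences. Level $h$ contributes $n_h$ of them, bounded by $b_h$, and they vanish if $b_h=1$. The squared bounds thus sum to at most $(\rho U/\varepsilon)^2/(4L)$. By Azuma's inequality,
$$\varepsilon|\widetilde Z-Z|\le\rho U\tag{7}$$
fails with conditional probability at most $2e^{-2L}\le1/T$.

(a) Let $\sigma_0=\operatorname{sign}(Z)\mathbb I\{U<\varepsilon|Z|\}$. Then $|\mathbb E\sigma_0-\varepsilon Z|=(\varepsilon|Z|-1)_+\le\varepsilon^2Z^2$. Under (7) we have $\sigma\in\{0,\operatorname{sign}Z\}$, and $\sigma=\sigma_0$ unless
$$\frac{\varepsilon|Z|}{1+\rho}\le U\le\frac{\varepsilon|Z|}{1-\rho}.$$
This range has length at most $3\rho\varepsilon|Z|$. The failure of (7) contributes at most $2/T$.

(b) Nothing is sent if $|Z|_1=0$, so assume $|Z|_1\ge1$. We use
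$$\mathbb E\min\{1,a/U\}\le a(1+\ln T)\qquad\text{for }a\ge1/T.\tag{8}$$

*Going up.* Rounding preserves the expected absolute value. Given $U$, the expected number of senders at level $h$ is therefore at most $|Z|_1/b_h$. Moreover $1/b_h\le\min\{1,4L\bar\varepsilon\sqrt{n_h}/(\rho U)\}$ and $\bar\varepsilon\ge1/T$. By (8), the expected cost of level $h$ is
$$\lesssim 2^h\sqrt{n_h}\,(\eta_0/\omega_c)\,|Z|_1 .$$
For $h<G$, (5) bounds the coefficient of $|Z|_1$ by $\widetilde O(\Lambda\eta_0/\sqrt{\omega_c})\lesssim\Lambda/\sqrt T$. For $h\ge G$, the inequality $\sqrt{n_h}\le n_h$ and (5) bound it by $\widetilde O(\Gamma\eta_0)$. Both are $\lesssim B/T$.

*Going down to level $G$.* Under (7), $\sigma\ne0$ implies $U\le2\varepsilon|Z|$. This part costs $\widetilde O(\omega_c\Gamma)$ with probability at most $2\varepsilon|Z|+1/T$. Its expected cost is $\lesssim\Gamma\eta_0|Z|_1\le B|Z|_1/T$.

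*Going from $G$ to $g$.* If $g<G$, then $2^{-g}<2U\sqrt T/\Lambda$. Since $|S_h|\le\Lambda^24^{-h}$ for $h<G$, the cost is at most
$$\sum_{g\le h<G}2^{h+1}n_h\lesssim\omega_c\Lambda^22^{-g}\lesssim\omega_c\Lambda\min\{U\sqrt T,\Lambda\}.$$
It is paid only if $U\le2\varepsilon|Z|$ or (7) fails. So its expectation is
$$\lesssim\min\big\{\omega_c\Lambda\sqrt T\varepsilon^2Z^2,\ \omega_c\Lambda^2\varepsilon|Z|\big\}+\Lambda/\sqrt T.$$
Now use $\Lambda\sqrt T\le B$, $\Lambda\le8n$ and $\omega_c\varepsilon\lesssim1/\sqrt T$.

(c) A query is free if $g=0$. Otherwise it costs at most $4\min\{2^G,\Lambda/(U\sqrt T)\}$. Apply (8) with $a=\Lambda/(2^G\sqrt T)\ge1/(2\sqrt T)$. ∎

The next lemma shows that an epoch behaves like a step of mirror descent, with a rebate equal to its charge.

**Lemma 2.** *Let $\theta$ be a large enough universal power of $L$. Condition on the history before an epoch, and let $\nu$ be its length. Then $\mathbb P(\mu>\theta B)\le T^{-3}$. Moreover, for every $u$ in the interior of the simplex,*
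$$\eta\,\mathbb E\sum_{t\in\text{epoch}}\big(\ell_t(I_t)-u\cdot\ell_t\big)\le\mathbb E\Big[D_\psi(u,p)-D_\psi(u,p')+\frac{\theta\nu}T-\chi\Big].$$

*Proof.* Sums over $t$ range over the epoch, whose end is a bounded stopping time. Let $X$ be the sum of $\ell_t$ over network bets. The vectors
$$\xi_t=\widehat\ell_t-3\ell_t\,\mathbb I\{t\text{ is a network bet}\}$$
are martingale differences, and $Y=3X+\sum_t\xi_t$. By Lemma 4, $\|\xi_t\|\le5K$ and the conditional mean of $\|\xi_t\|^2$ is $\lesssim\alpha(F)$. Throughout the epoch, $\eta\|y_v\|\le\tau+5K\eta\le2\tau$. We repeatedly use $\eta^2\alpha(F)\le\eta^2\kappa\le1/T$.

*Step 1: the cost of freezing $p$.* We have $\sqrt K\eta\|Y\|\le2n\tau\sqrt K\le1/8$, so Lemma 4(c) applies. Since $\widehat\ell_t$ is unbiased and $\|Y\|^2\le18\|X\|^2+2\|\sum_t\xi_t\|^2$,
$$\eta\,\mathbb E\sum_t(p-u)\cdot\ell_t\le\mathbb E\big[D_\psi(u,p)-D_\psi(u,p')+36\eta^2\|X\|^2+\widetilde O(\nu/T)\big].\tag{9}$$

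Call $p\cdot\ell_t-\ell_t(I_t)$ the *gain* of round $t$. Sample rounds have expected gain zero.

*Step 2: local bets.* Their expected total gain, multiplied by $\eta$, is
$$\frac{\eta^2}3\mathbb E\sum_t\langle y_{v_t},\widehat\ell_t\rangle=\frac{\eta^2}6\mathbb E\Big[\sum_v\|y_v\|^2-\sum_t\|\widehat\ell_t\|^2\Big]\ge\frac{\tau^2}6\mathbb P(\text{alarm})-\widetilde O(\mathbb E\nu/T).\tag{10}$$
On the left, $y_{v_t}$ is taken before round $t$. In the middle, $y_v$ is the final value.

*Step 3: network bets are small.* Let $\mathcal H$ be generated by the roles and by the actions in sample rounds. It determines $\nu$ and the set of network bets, and it is independent of the other random draws those bets use.

Let $x_{c,J}$ be the sum of $\ell_t$ over the network bets of cluster $c$ that lie in $J$ and in the epoch. Let $\mathcal E\in\mathcal H$ be the event that, for every agent, all partial sums of its own vectors $\eta\xi_t$ have norm at most $\tau$.

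A Hilbert space martingale with $m$ increments bounded by $b$ reaches norm $\lambda$ with probability at most $2e^{-\lambda^2/(2mb^2)}$ (Pinelis, 1994, Theorem 3.5). Hence $\mathcal E$ fails with probability at most $2ne^{-10L}\le T^{-9}$.

On $\mathcal E$, every partial sum of one agent's network-bet losses has norm at most $(2\tau+\tau)/(3\eta)$. So $\eta\|x_{c,J}\|\le2\tau|c|\le2\tau L\omega_cn$ for every interval $J$. Lemma 4(b) and the choice of $\tau$ give, for all $i,j$,
$$4L\gamma_cw_{ij}\,|x_{c,J}(j)-x_{c,J}(i)|\le1152L^2n\sqrt K\,\tau=\rho.\tag{11}$$

*Step 4: the gain of network bets.* Condition on $\mathcal H$ and assume $\mathcal E$. Fix $c$, an interval $J$ of length $2^d$, and its pair $(i,j)$. Write $x^\pm=x_{c,J^\pm}$ and $z^\pm=x^\pm(j)-x^\pm(i)$. Let $\nu^\pm$ count the terms of $x^\pm$.

Each network bet selects $d$ with probability $1/L$, and at most $\min\{\delta,\nu^-\}$ of them come too late for the signal. So the inputs of Signal satisfy $\operatorname{Var}Z\le4L\nu^-$ and
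$$(\mathbb EZ-z^-)^2\le\delta\nu^-,\qquad\mathbb EZ^2\le2(z^-)^2+6L\delta\nu^-,\qquad\mathbb E|Z|_1\le2\nu^-.\tag{12}$$
These bounds do not use $\mathcal E$. By (11), $\varepsilon|z^+|\le\rho$. Lemma 1(a) then gives
$$
\begin{aligned}
z^+\mathbb E\sigma&\ge\varepsilon z^-z^+-\varepsilon|z^+|\sqrt{\delta\nu^-}-3\rho\varepsilon|z^+|\,\mathbb E|Z|-\rho\varepsilon\,\mathbb EZ^2-2\nu^+/T\\
&\ge\varepsilon z^-z^+-5\rho\varepsilon\big((z^-)^2+(z^+)^2\big)-21L\varepsilon\delta\nu^--2\nu^+/T .
\end{aligned}
$$
The second line uses (12), $2|z^+|\sqrt{\delta\nu^-}\le\rho(z^+)^2+\delta\nu^-/\rho$, and $2|z^+Z|\le(z^+)^2+Z^2$.

Playing $i$ or $j$ with equal probability has gain zero on average over the pair. So the expected gain attached to $(c,J)$ is the average of $z^+\mathbb E\sigma/(2L)$ over $(i,j)$. By Lemma 4(a) and $\gamma_{c,d}\le2\gamma_c$, this is at least
$$\gamma_{c,d}\langle x^-,x^+\rangle-\frac{\gamma_c}{4L}\big(\|x^-\|^2+\|x^+\|^2\big)-42L\gamma_c\delta\nu^--\frac{\nu^+}{LT}.\tag{13}$$

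Let $Q_{c,d}=\sum_{|J|=2^d}\|x_{c,J}\|^2$, where $d=0$ refers to single rounds. The first terms of (13) sum to
$$\sum_{d=1}^L\frac{\gamma_{c,d}}2(Q_{c,d}-Q_{c,d-1})=\frac{\gamma_c}2Q_{c,L}+\frac{\gamma_c}{2L}\sum_{d=0}^{L-1}Q_{c,d}-\gamma_cQ_{c,0}.$$
The second terms of (13) remove half of the middle sum. The quantity $Q_{c,0}$ is at most the number of network bets in $c$, and $\eta\gamma_c\delta\le72L/T$ by (5). One interval of length $2^L$ contains the whole epoch, so Cauchy–Schwarz gives $\sum_cQ_{c,L}/\omega_c\ge\|X\|^2$.

Thus $\eta$ times the conditional expected gain of all network bets is at least
$$36\eta^2\|X\|^2+\frac WL-\widetilde O(\nu/T),\qquad\text{where }W=\eta^2\sum_c\frac1{\omega_c}\sum_{d<L}Q_{c,d}.\tag{14}$$
Off $\mathcal E$, the gain is at least $-T$ and the positive terms in (14) are $O(T^3)$. Since $\nu\ge1$, the bound (14) holds in expectation without assuming $\mathcal E$.

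*Step 5: messages.* Condition on $\mathcal H$ again. To bound $\mu$, we let all signals run to completion, using only inputs from the epoch. By (12) and Lemma 4(a), averaging over the pair gives
$$\mathbb E[\omega_c\varepsilon^2Z^2]\lesssim\frac{\eta^2}{\omega_c}\big(\|x^-\|^2+\delta\nu^-\big).$$
There are at most $\nu$ queries, and whether a query is made is independent of $U$. Lemma 1(b,c) and (5) yield
$$\mathbb E[\mu\mid\mathcal H]\lesssim B\min\{W+\nu/T,\ n\nu/T\}.\tag{15}$$
The first bound shows that $\mathbb EW/L\ge\mathbb E[\mu/(\theta B)-\nu/T]$ for large enough $\theta$. Subtracting (10) and (14) from (9) now proves the regret inequality.

The second bound in (15) is $\lesssim B$, because $\nu\le T/n$. For fixed $d$, the costs of the intervals of length $2^d$ are independent given $\mathcal H$. Each is at most some $b\lesssim n^2\le B$, since an agent queries at most once per interval. By a Chernoff bound, their sum exceeds twice its mean plus $4Lb$ with probability at most $e^{-4L}$. A union bound over $d$ gives $\mathbb P(\mu>\theta B)\le T^{-3}$. ∎

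**Theorem 2.** *Under (4), the algorithm has regret $\lesssim\sqrt{\kappa T}$. It sends $\lesssim B$ messages, both in expectation and with probability at least $1-T^{-2}$.*

*Proof.* Let $u$ be the best action mixed with the uniform distribution, the latter having weight $1/T$. Comparing with $u$ changes the regret by at most $1$. Also $D_\psi(u,\text{uniform})\le\ln K+\ln T\le\theta$.

Let $\pi_k$ be the probability that phases $0,\dots,k-1$ all reach charge $4\theta$, with $\pi_0=1$. Sum Lemma 2 over the epochs of phase $k$. The divergences telescope and the lengths sum to at most $T$. So the expected regret of these epochs is at most
$$\frac{2^k}{\eta_0}\big(2\theta\pi_k-4\theta\pi_{k+1}\big).$$
The sum over $k$ equals $(2\theta/\eta_0)(1-2^L\pi_L)$. Arbitrary play after the last phase costs at most $T\pi_L$, which the negative term absorbs. What remains is at most $2\theta\sqrt{\kappa T}$.

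At most $T/m+1$ epochs end without an alarm, and each phase has at most $24\theta/\tau^2+1$ alarms. So there are $\lesssim n^2K^3$ pauses. They add regret $\lesssim n^3K^3\le\sqrt T$ and cost $\lesssim(nK)^4$ messages.

With probability at least $1-T^{-2}$, every epoch has $\mu\le\theta B$ and hence $\chi\le2$. The epochs then send at most $L(4\theta+2)\theta B$ messages. The total is always $\lesssim nT$, so the remaining event contributes $\lesssim1$ to the expectation. ∎

**Proof of the upper bound in Theorem 1.** Let $\Psi=\Psi_s(C)$, $\kappa_0=4\Psi^2/T$ and $\kappa=5\kappa_0$. Then $\kappa_0\ge4(\alpha(F)+D/s)$ and $\kappa\le80(n+K)\le T$.

Suppose that $|S_h|>\kappa_0$, and put $r=2^h-1$. Then $\sqrt{\alpha_rT}>2\Psi$, so $\phi_r<1/2$. In both cases of (1) this implies
$$2^h\sqrt{|S_h|T}\le C_r\le2C.\tag{16}$$
If moreover $2^h\ge s$, then $(r+1)\alpha_rT/C\le\Psi$, and therefore
$$2^h|S_h|\sqrt{T/\kappa_0}\le C/2.\tag{17}$$

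Let $G_0=\lceil\log_2s\rceil$. Since $2^{G_0}\le2s-1$, every $G\le G_0$ meets the second condition of (4) at speed $8s-7$. We distinguish two cases.

*Case 1: some $h\le G_0$ has $|S_h|\le\kappa_0$.* Take $G=H$ to be the first such level. Then $\delta\le4$, so (4) holds. We have $\Gamma=0$, and $\Lambda\sqrt T\le2C$ by (16).

*Case 2: there is no such level.* Take $G=G_0$, and let $H$ be the first level with $|S_H|=1$. Then $2^H\le2D$ and $\delta\le8D/s+1$, so (4) holds. Again $\Lambda\sqrt T\le2C$. Lemma 3 gives $\Gamma\le8\cdot2^G|S_G|$, so $\Gamma\sqrt{T/\kappa}\le4C$ by (17).

In both cases $B\le7C$, and Theorem 2 gives regret $\lesssim\Psi$ with $\lesssim C$ messages. ∎

## 5 Lower bound

We now show that every term of (1) is necessary. Agents with a common clock can convey information by staying silent. We account for this by comparing two executions and counting the messages of both.

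**Theorem 3.** *For every $N$, $F$, $s$ and $C\ge0$, and every $0\le r\le D$:*

*(a) $R^*_s(C)\ge\frac14\sqrt{(\lfloor D/(s+1)\rfloor+1)T}$.*

*(b) $R^*_s(C)\ge\frac14\sqrt{\alpha_rT}-\dfrac{2C}{r+1}$.*

*(c) If $r\ge4(s-1)$, then $R^*_s(C)\ge\frac14\sqrt{aT}-\dfrac{8aC}{(r+1)\alpha_r}$ for every integer $1\le a\le\alpha_r/2$.*

*Proof.* For a block length $a\le n$, cut time into $b=\lfloor T/a\rfloor\ge T/(2a)$ blocks. Leftover rounds have zero losses. In each block, an independent fair coin gives loss $0$ to one of the actions $1,2$. All other actions have loss $1$. By Khintchine's inequality, the expected loss of the best action is at most
$$\frac{ab}2-\frac a2\sqrt{\frac b2}\le\frac{ab}2-\frac14\sqrt{aT}.$$

In each block, $a$ distinct agents are activated. Couple two executions that share the earlier blocks, the activations and all random bits, but have opposite coins in this block. Call a round *split* if its action differs between them. Averaged over the two executions, an unsplit round has loss at least $1/2$. The expected regret is therefore at least
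$$\tfrac14\sqrt{aT}-\tfrac12\,\mathbb E[\text{number of split rounds}].\tag{18}$$

(a) Take $a=\lfloor D/(s+1)\rfloor+1$ agents spaced $s+1$ apart on a shortest path of length $D$, and activate them in order. By the time of the action in round $t+j$, feedback from round $t$ can affect only agents within distance $js$ of $v_t$. The active agent is at distance $j(s+1)$. So no round is split.

For (b) and (c), let $V$ be a set of $\alpha_r$ agents with pairwise distances greater than $r$. In each block, sample the active agents uniformly from $V$ without replacement. Let $\mu$ count the messages sent during the block in both executions. The expectations of $\mu$ sum to at most $2C$ over the blocks.

Consider $v\in V$ before it has acted in the block. Suppose that some agent within distance $j\le\lfloor r/2\rfloor$ of $v$ has different states in the two executions. For $j\le k\le\lfloor r/2\rfloor$, the ball of radius $k$ around $v$ contains no agent that has acted in the block. If no message had entered this ball in either execution, it would have evolved identically in both. So a message has been received at distance exactly $k$ from $v$.

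Thus $v$ accounts for $\lfloor r/2\rfloor-j+1$ messages. Different points of $V$ account for different messages, because their balls of radius $\lfloor r/2\rfloor$ are disjoint.

(b) Take $a=\alpha_r$ and $j=0$. Each split round accounts for at least $(r+1)/2$ messages. The expected number of split rounds is at most $4C/(r+1)$, and (18) applies.

(c) At the start of a round, call an agent $v\in V$ that has not yet acted *primed* if some agent within distance $s-1$ of it has different states in the two executions. Only $s-1$ ticks precede the action, so the round can be split only if the active agent is primed.

Taking $j=s-1\le r/4$ shows that at most $4\mu/(r+1)$ agents are primed. Given the past of both executions, the active agent is uniform among at least $\alpha_r/2$ candidates. The round is therefore split with probability at most $8\,\mathbb E\mu/((r+1)\alpha_r)$. Summing over rounds and blocks bounds the expected number of split rounds by $16aC/((r+1)\alpha_r)$. Apply (18). ∎

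**Proof of the lower bound in Theorem 1.** A single learner can simulate the whole network. On a graph with self-loops, $\alpha(F)\ge2$ and $T\ge374\,\alpha(F)^3$, every learner has regret $\Omega(\sqrt{\alpha(F)T})$ (Mannor and Shamir, 2011; Alon et al., 2017). Adding self-loops only helps the learner, so this applies to $F$.

Part (a) covers the case $\alpha(F)=1$ and the delay term. Part (b), with budget $C/8$, gives $\frac14\sqrt{\alpha_rT}(1-C/C_r)_+$ for every $r$.

Finally, let $r\ge4(s-1)$ and $\Theta=\min\{\sqrt{\alpha_rT},(r+1)\alpha_rT/C\}$. If $\Theta<64\sqrt T$, part (a) gives $\Omega(\Theta)$. Otherwise use part (c) with $a=\lfloor\Theta^2/(4096T)\rfloor$. The subtracted term is at most $8aT/\Theta\le\sqrt{aT}/8$, so the regret is at least $\sqrt{aT}/8=\Omega(\Theta)$. This covers all terms of $\Psi_{4s-3}(C)$. ∎

## 6 Conclusions

Feedback, delay and a limited budget contribute separately to the minimax regret of a cooperating network. The feedback graph enters only through $\alpha(F)$, and the network only through the numbers $\alpha(N^r)$, which also determine its diameter. This is consistent with the product lower bound of Cesa-Bianchi et al. (2024), which concerns agents that ignore the topology and share feedback within a fixed radius.

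Several cases remain open. We have not optimized the conditions $T\ge(nK)^6$ and $C\ge(nK)^4$, and we do not determine the trade-off below them. At intermediate speeds, the constant factor in $s$ can matter when $\alpha(N^r)$ drops sharply near $r=s$. Our upper bound concerns expected regret against an oblivious adversary, with one active agent per round on a known network. Relaxing these assumptions, and treating weakly observable feedback graphs, are natural next steps.

## A A graph-theoretic result

**Lemma 3.** *If $g\le h$ and $|S_h|\ge2$, then $2^h|S_h|\le8\cdot2^g|S_g|$.*

*Proof.* Join two points of $S_g$ if they are the level-$g$ ancestors of the two ends of an edge of $N$. The resulting graph is connected, and joined points are at distance less than $2^{g+2}$. Replace the edges of a spanning tree by shortest paths. This gives a connected subgraph of $N$ that contains $S_g\supseteq S_h$ and has at most $2^{g+2}|S_g|$ vertices.

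From each $v\in S_h$, follow a path in this subgraph to another point of $S_h$. The path visits vertices at distances $0,1,\dots,\lceil2^{h-1}\rceil-1$ from $v$. These vertices are distinct for distinct $v$, since the points of $S_h$ are at least $2^h$ apart. Hence $2^{h-1}|S_h|\le2^{g+2}|S_g|$. ∎

## B Properties of the local norm

**Lemma 4.** *Let $p$ be in the interior of the simplex.*

*(a) We have $w_{ij}\le1$ and $\langle x,y\rangle=\mathbb E_{i,j\sim p}[w_{ij}(x_j-x_i)(y_j-y_i)]$. In particular, $\|x\|\le1$ on $[0,1]^K$.*

*(b) We have $|(Mx)_i|\le p_i\sqrt K\|x\|$ and $w_{ij}|x_j-x_i|\le2\sqrt K\|x\|$.*

*(c) If $\sqrt K\eta\|Y\|\le1/8$, the update (6) satisfies, for every interior $u$,*
$$\eta(p-u)\cdot Y\le D_\psi(u,p)-D_\psi(u,p')+2\eta^2\|Y\|^2 .$$

*(d) We have $\|\widehat\ell_t\|\le5K$. Given the past, $\mathbb E\|\widehat\ell_t\|^2=O(\alpha(F)\ln K)$.*

*Proof.* Note that $q_i\le\min\{p_i,Kp_i^2\}$. By Cauchy–Schwarz, $\bar q\ge K/\sum_i(1+Kp_i)=1/2$. Put $\bar x=q\cdot x/\bar q$. Then
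$$(Mx)_i=q_i(x_i-\bar x),\qquad\|x\|^2=\sum_iq_i(x_i-\bar x)^2=\frac1{2\bar q}\sum_{i,j}q_iq_j(x_i-x_j)^2.\tag{19}$$

(a) This follows from (19) by polarization, together with $w_{ij}\le\min\{q_i/p_i,q_j/p_j\}\le1$.

(b) We have $q_i|x_i-\bar x|\le\sqrt{q_i}\|x\|\le p_i\sqrt K\|x\|$. The second claim follows from the triangle inequality and the preceding bound on $w_{ij}$.

(c) The point $p'$ is interior, so the three-point identity gives
$$\eta(p-u)\cdot Y=D_\psi(u,p)-D_\psi(u,p')+\big[\eta(p-p')\cdot Y-D_\psi(p',p)\big].$$
Let $e_i=\eta(Y_i-\bar Y)$. The bracket equals $\sum_if_i(p'_i)$, where $f_i(a)=(p_i-a)e_i-D_i(a)$ and $D_i(a)$ is the one-dimensional divergence of $a$ from $p_i$.

The second derivative of $D_i$ is $1/q_i$ at $p_i$, and at least $1/(4q_i)$ on $(0,2p_i]$. On this range,
$$f_i(a)\le|a-p_i||e_i|-\frac{(a-p_i)^2}{8q_i}\le2q_ie_i^2 .$$
By (b), $q_i|e_i|\le p_i/8$, so $f_i(2p_i)\le0=f_i(p_i)$. Concavity gives $f_i\le0$ beyond $2p_i$. Now sum over $i$ and use (19).

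(d) For $x\ge0$, (19) gives $\|x\|^2\le2\sum_iq_i(\bar q-q_i)x_i^2$. If $i$ has a self-loop, then $P_i\ge p_i$. If it does not, then $P_i=1-p_i$ and $\bar q-q_i\le\min\{P_i,KP_i^2\}$. In both cases $q_i(\bar q-q_i)\le KP_i^2$, so $\|\widehat\ell_t\|^2\le18K^2$.

Since $\mathbb E\,\widehat\ell_t(i)^2\le3/P_i$, we also have
$$\mathbb E\|\widehat\ell_t\|^2\le6\sum_i\frac{q_i(\bar q-q_i)}{P_i}.$$
Actions without a self-loop contribute at most $1$ to this sum. So do actions with a self-loop and $p_i<K^{-2}$, because each contributes at most $Kp_i$.

For the rest we use Lemma 5 of Alon et al. (2015). It states that if a directed graph on at most $K$ vertices has independence number $\alpha$, and carries weights $p_i\ge\epsilon$ with sum at most $1$ and $0<\epsilon<1/2$, then
$$\sum_i\frac{p_i}{p_i+\sum_{j\to i}p_j}\le4\alpha\ln\frac{4K}{\alpha\epsilon}.$$
Apply it with $\epsilon=K^{-2}$ to the subgraph induced by the remaining actions, with self-loops deleted. Their contribution is at most $\sum_ip_i/P_i\le4\alpha(F)\ln(4K^3)$. ∎
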